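# The Limits of Convergence in Regularized Off-Policy TD-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The RO-TD algorithm of Liu, Mahadevan and Liu projects its dual variable but not its weights, and its convergence theorem assumes that the subgradients stay bounded. We determine how far the theorem extends without that assumption. Our setting is the Euclidean residual, positive $l_1$ penalties, bounded rewards, and nonincreasing, non-summable stepsizes $\alpha_t$.

RO-TD converges almost surely on every finite problem if and only if $\liminf_t\alpha_t(\alpha_1+\dots+\alpha_t)=0$. In particular, every schedule $c/\sqrt t$ fails on some on-policy problem with one feature.

For the eligibility-trace version RO-GQ($\lambda$), consider deterministic target policies whose action is taken with probability at least $\mu$. The schedule $ct^{-q}$ converges on all such finite off-policy problems if and only if $q>\max\{1/2,\,1-2\log(\gamma\lambda)/\log\mu\}$. Any schedule that works for every $\mu$ has no polynomial rate of convergence on some noiseless problem with small penalties.

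## 1 Introduction

Gradient temporal-difference (TD) methods such as TDC [2] and GQ($\lambda$) [3] were designed to remain stable under off-policy sampling. Liu, Mahadevan and Liu [1] added feature selection by writing a penalized residual of the TDC equations as a saddle-point problem. Their algorithms, RO-TD and RO-GQ($\lambda$), take a proximal step in the weights and a projected step in a dual variable, and return an average. Proposition 1 of [1] states that RO-TD converges if the subgradients are uniformly bounded along the run. The algorithm does not enforce this bound, and off-policy traces can violate it even when the weights are bounded.

Earlier analyses handle this difficulty in several ways. The classical saddle-point bounds [4, 5], and their application to gradient TD [6], use bounded domains or bounded subgradients. Neu and Okolo [7] add a stabilizing term to the update. For bounded independent samples and square-summable steps, the supermartingale method of Robbins and Siegmund [8] applies. With unbounded traces, the almost sure results of Yu [9] and of Liu, Chen and Zhang [10] for gradient TD use steps of order $1/t$. For the last iterate of stochastic approximation, Nguyen et al. [11] pair $p$-th moments of the noise with the condition $\sum\alpha_t^p<\infty$. Divergence examples for other stochastic iterations appear in [11, 12].

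This paper gives necessary and sufficient conditions for the unmodified algorithms of [1]. For RO-TD, square summability is unnecessary, but the usual saddle-point schedule $c/\sqrt t$ can fail where ordinary TD converges. With heavy-tailed data, a moment of order $4/3$ suffices for every schedule $ct^{-q}$ with $1/2<q\le1$, and no smaller order does. For traces, this becomes the condition $\mu\ge(\gamma\lambda)^4$. To our knowledge, these characterizations are new.

Section 2 describes the algorithms and the data, and Section 3 derives the basic inequalities. Section 4 states the thresholds. Section 5 proves convergence, and Section 6 constructs the matching counterexamples.

## 2 Reinforcement Learning and the RO-TD Algorithm

Fix a discount $\gamma\in(0,1)$, a trace parameter $\lambda\in[0,1)$ and a number $\eta>0$. A sample consists of features $\phi_t$, successor features $\phi_t'$, a trace $e_t$ and a reward $r_t$. It defines

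$$
A_t=\begin{bmatrix}\eta\phi_t\phi_t^T&\eta e_t(\phi_t-\gamma\phi_t')^T\\ \gamma(1-\lambda)\phi_t'e_t^T&e_t(\phi_t-\gamma\phi_t')^T\end{bmatrix},\qquad
b_t=\begin{bmatrix}\eta r_te_t\\ r_te_t\end{bmatrix}.
$$

Write $x=[w;\theta]$ and $h(x)=\rho_1\|\theta\|_1+\rho_2\|w\|_1$, with $\rho_1,\rho_2>0$. Starting from $x_1=y_1=0$, both algorithms run

$$
x_{t+1}=\operatorname{prox}_{\alpha_th}(x_t-\alpha_tA_t^Ty_t),\qquad
y_{t+1}=\Pi\big(y_t+\alpha_t(A_tx_t-b_t)\big),\tag{1}
$$

where $\Pi$ projects onto the Euclidean unit ball. This is the choice of norm used in the experiments of [1]. The output and the objective are

$$
\bar x_t=\frac1{S_t}\sum_{s\le t}\alpha_sx_s,\qquad L(x)=\|Ax-b\|+h(x),
$$

where $A,b$ are the long-run averages of $A_t,b_t$.

The algorithm *converges* if $L(\bar x_t)\to\min L$ almost surely. Since $L$ is continuous and coercive, this means that $\bar x_t$ approaches the set of minimizers. A run *diverges* if $\sup_t\|\bar x_t\|=\infty$.

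> - A *schedule* is a deterministic, positive, nonincreasing sequence $(\alpha_t)$ with $S_t=\sum_{s\le t}\alpha_s\to\infty$.
> - $\|\cdot\|$ is the Euclidean or operator norm, and $z^+=\max(z,0)$.
> - $\rho=\min(\rho_1,\rho_2)$, and $\bar\rho$ is the Lipschitz constant of $h$. Thus $\rho\|x\|\le h(x)\le\bar\rho\|x\|$.
> - $m_t=1+\bar\rho+\|A_t\|+\|b_t\|$ is the size of a sample.
> - $u_t=(1+\|x_t\|^2+\|y_t\|^2)^{1/2}$ is the size of an iterate.
>
> **Figure 1:** Notation.

In the next two assumptions, rewards are bounded and, given the current transition, independent of the past.

**Assumption 1 (RO-TD data).** Here $\lambda=0$ and $e_t=\phi_t$. The samples are transitions of a finite Markov reward process. They are either i.i.d., with an arbitrary distribution of the initial state, or consecutive along an irreducible chain.

**Assumption 2 (RO-GQ($\lambda$) data with coverage $\mu$).** Here $\lambda,\mu\in(0,1)$. A behavior policy $\nu$ generates an irreducible chain in a finite Markov decision process. The target policy $\pi$ is deterministic, as in [1]. We have $\nu(\pi(s)\mid s)\ge\mu$ in every state, and $\nu(\pi(s)\mid s)<1$ in some state. Following [3],

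$$
\phi_t=\phi(s_t,a_t),\quad \phi_t'=\phi(s_{t+1},\pi(s_{t+1})),\quad
e_t=\phi_t+\gamma\lambda\frac{\mathbf 1\{a_t=\pi(s_t)\}}{\nu(a_t\mid s_t)}e_{t-1},\quad e_0=0.
$$

**Assumption 3 (Regeneration).** There are random times $1\le T_1<T_2<\cdots$ such that the *cycles* $((A_t,b_t):T_n\le t<T_{n+1})$ are i.i.d. and independent of the initial segment. The cycle sizes $Z_n=\sum_{T_n\le t<T_{n+1}}m_t$ are copies of an integrable variable $Z$.

Under Assumption 3 the averages $A,b$ exist, and the sum of $(A_t-A,b_t-b)$ over a cycle has mean zero.

Assumption 1 is a special case. Its cycles are single samples or excursions from a fixed state, so $m_t$ is bounded and $Z$ has all moments. Under Assumption 2, we start a cycle at each visit to a fixed non-target state-action pair of positive probability, because such a visit erases the old trace. Lemma 3 below shows that $Z$ is then integrable.

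## 3 Proximal and Saddle-Point Inequalities

If $x'=\operatorname{prox}_{\alpha h}(z)$, then $z-x'\in\alpha\,\partial h(x')$. Hence $\|x'-z\|\le\alpha\bar\rho$, and for every $x$,

$$
\|x'-x\|^2\le\|z-x\|^2-2\alpha\big(h(x')-h(x)\big).
$$

The iteration (1) therefore satisfies

$$
\|x_{t+1}-x_t\|\le\alpha_tm_t,\qquad \|y_{t+1}-y_t\|\le\alpha_tm_tu_t.\tag{2}
$$

The next lemma begins with the usual gap inequality [4, 5], with a remainder adapted to large samples.

**Lemma 1.** Fix $x$ and $v$ with $\|v\|\le1$, and put $\Psi_t=\|x_t-x\|^2+\|y_t-v\|^2$. Then

$$
\Psi_{t+1}\le\Psi_t-2\alpha_t\big[v^T(A_tx_t-b_t)+h(x_t)-y_t^T(A_tx-b_t)-h(x)\big]+R_t,\tag{3}
$$

where $R_t=3\alpha_t^2m_t^2+\min\{\alpha_t^2m_t^2u_t^2,\ 8\alpha_tm_tu_t\}$. Moreover,

$$
u_{t+1}\le u_t+5\alpha_tm_t.\tag{4}
$$

If $m_t\le K$ and $\alpha_tu_t\le\rho/(8K^2)$, then

$$
u_{t+1}\le\max\{B_K,\ u_t-\alpha_t\rho/2\},\qquad B_K=12K/\rho+5\alpha_1K.\tag{5}
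$$

**Proof.** By (2), $h(x_{t+1})\ge h(x_t)-\alpha_tm_t^2$. The proximal inequality then gives

$$
\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\alpha_t\big[y_t^TA_t(x_t-x)+h(x_t)-h(x)\big]+3\alpha_t^2m_t^2.
$$

Let $g=A_tx_t-b_t$, so that $\|g\|\le m_tu_t$. Consider

$$
\|y_{t+1}-v\|^2-\|y_t-v\|^2-2\alpha_tg^T(y_t-v).
$$

This is at most $\alpha_t^2\|g\|^2$ because $\Pi$ is nonexpansive. It is also at most $8\alpha_t\|g\|$ because the ball has diameter 2. Adding the primal and dual bounds proves (3).

Taking $x=v=0$ gives $u_{t+1}^2\le u_t^2-2\alpha_th(x_t)+2\alpha_tm_t+R_t$. The right side is at most $(u_t+5\alpha_tm_t)^2$, which proves (4). Since $h(x_t)\ge\rho(u_t-2)$ and $\rho\le m_t$, we also have

$$
u_{t+1}^2\le u_t^2-2\alpha_t\rho u_t+6\alpha_tm_t+4\alpha_t^2m_t^2u_t^2.
$$

Under the hypotheses of (5), this is at most $u_t^2-\alpha_t\rho u_t$ when $u_t\ge12K/\rho$, and so $u_{t+1}\le u_t-\alpha_t\rho/2$. For smaller $u_t$, use (4). ∎

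**Lemma 2.** If $\sum_{s\le t}\xi_s\ge ct-H$ for all $t$, then $\sum_{s\le t}\alpha_s\xi_s\ge c\sum_{s\le t}\alpha_s-H\alpha_1$ for any positive nonincreasing weights. In particular, if $t^{-1}\sum_{s\le t}\xi_s\to\bar\xi$, then $S_t^{-1}\sum_{s\le t}\alpha_s\xi_s\to\bar\xi$ for every schedule.

**Proof.** Let $Y_t=\sum_{s\le t}(\xi_s-c)\ge-H$. Summation by parts gives

$$
\sum_{s\le t}\alpha_s(\xi_s-c)=\sum_{s<t}(\alpha_s-\alpha_{s+1})Y_s+\alpha_tY_t\ge-H\alpha_1.
$$

For the second claim, apply this to $\pm\xi_s$ with any $c<\pm\bar\xi$. ∎

## 4 Stepsize Thresholds

The following statements hold for every choice of $\gamma,\eta,\rho_1,\rho_2$ allowed in Section 2. Their proofs are completed in Section 6.4.

### 4.1 RO-TD

**Theorem 1.** A schedule makes RO-TD converge on every problem satisfying Assumption 1 if and only if

$$
\liminf_{t\to\infty}\alpha_tS_t=0.
$$

Otherwise, under either form of sampling, RO-TD diverges with probability at least $0.99$ on some on-policy problem whose value function is represented exactly by one feature.

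Thus $(t\log(t+1))^{-1/2}$ always works, although its squares are not summable, while no schedule $c/\sqrt t$ works on all problems. The feature and reward scales of the counterexample depend on the schedule. It does not contradict Proposition 1 of [1], whose boundedness hypothesis it violates.

### 4.2 RO-GQ($\lambda$)

Put $\beta=\log(\gamma\lambda)/\log\mu$, so that $\gamma\lambda=\mu^\beta$.

**Theorem 2.** Fix $\lambda,\mu\in(0,1)$, $c>0$ and $q\in[0,1]$. The schedule $ct^{-q}$ makes RO-GQ($\lambda$) converge on every problem satisfying Assumption 2 with coverage $\mu$ if and only if

$$
q>\max\{1/2,\ 1-2\beta\}.
$$

The whole range $1/2<q\le1$ works exactly when $\mu\ge(\gamma\lambda)^4$. By comparison, traces can have infinite variance once $\mu\le(\gamma\lambda)^2$. For $\gamma\lambda=0.9$ and $\mu=1/3$, the threshold is $q\approx0.81$.

**Theorem 3.** Fix $\lambda\in(0,1)$. A schedule makes RO-GQ($\lambda$) converge on every problem satisfying Assumption 2, whatever its coverage, if and only if $\alpha_t=o(t^{-q})$ for every $q<1$.

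For each such schedule there is a noiseless on-policy one-state problem, with its trace started at the stationary value, on which all sufficiently small penalties give

$$
\limsup_t\ t^\delta\big(L(\bar x_t)-\min L\big)=\infty\qquad\text{for every }\delta>0.
$$

### 4.3 Extension

The same thresholds can be expressed through moments, for arbitrary matrices $A_t$ and vectors $b_t$.

**Theorem 4.** Fix $p\ge1$, $c>0$ and $q\in[0,1]$. With $\alpha_t=ct^{-q}$, iteration (1) converges for all data satisfying Assumption 3 with $\mathbb EZ^p<\infty$ if and only if $q>1/2$ and $q\ge2/p-1$.

For $1<p<2$, this range strictly contains the range $q>1/p$ in which $\sum\alpha_t^p$ is finite.

## 5 Convergence Analysis

**Proposition 1.** Under Assumption 3, iteration (1) converges in each of the following cases.

(a) The $m_t$ are uniformly bounded, $\mathbb EZ^2<\infty$, and $\liminf\alpha_tS_t=0$.

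(b) For some $p\in[1,2)$ we have $\mathbb EZ^p<\infty$ and $\alpha_t^2t^{2/p}=O(S_t)$, and also $\alpha_tS_t\to0$.

**Proof.** Write $\hat\alpha_n,\hat S_n,\hat u_n$ for the values at time $T_n$, and let $\mathcal G_n$ be the history before cycle $n$. These values are $\mathcal G_n$-measurable, and cycle $n$ is independent of $\mathcal G_n$. In both cases $\alpha_t\to0$. Also $\sum_{j\le n}\hat\alpha_j\le\hat S_n$ and $\hat\alpha_n/\hat S_n\le1/n$.

We first show that, almost surely, some finite $U$ satisfies

$$
\sum_{j\le n}\hat\alpha_j^2Z_j^2+\sum_{j\le n}\hat\alpha_jZ_j(\hat u_j-U)^+=o(\hat S_n).\tag{6}
$$

*Step 1: proof of (6) in case (a).* Suppose $m_t\le K$. By (4), $u_t\le1+5KS_t$. So there is a time $t_0$ such that $\alpha_{t_0}\max\{u_{t_0},B_K\}\le\rho/(8K^2)$. By (5) and induction, $u_t\le\max\{u_{t_0},B_K\}$ for all $t\ge t_0$.

With $U=\sup_tu_t$, the second sum in (6) vanishes. The first is $o(\hat S_n)$ because $\hat\alpha_j\to0$ and, by Lemma 2, $\sum_{j\le n}\hat\alpha_jZ_j^2=O(\hat S_n)$.

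*Step 2: proof of (6) in case (b).* Choose $K$ so large that

$$
c_0=\tfrac\rho2\Pr(Z\le K)-5\,\mathbb E[Z\mathbf 1\{Z>K\}]>0.
$$

We compare $\hat u_n$ with a queue. Define $D_1=0$ and

$$
\xi_n=-\tfrac\rho2\mathbf 1\{Z_n\le K\}+5Z_n\mathbf 1\{K<Z_n\le n^{1/p}\},\qquad D_{n+1}=(D_n+\hat\alpha_n\xi_n)^+.
$$

By (4) and Lemma 2, $u_t=O(S_t)$ almost surely, so $\alpha_tu_t\to0$. By the Borel–Cantelli lemma, $Z_n\le n^{1/p}$ for all large $n$. Apply (5) throughout cycles with $Z_n\le K$, and (4) throughout the others. For all large $n$ this gives

$$
\hat u_{n+1}\le\max\{B_K,\ \hat u_n+\hat\alpha_n\xi_n\}.
$$

By induction, there is a finite random $U\ge B_K$ with $\hat u_n\le U+D_n$ for all $n$.

We have $\mathbb E\xi_n\le-c_0$ and $\hat\alpha_n^2/\hat S_n\le Cn^{-2/p}$ for a constant $C$. Since $\hat S_n$ increases,

$$
\mathbb E\frac{D_{n+1}^2}{\hat S_{n+1}}\le\mathbb E\frac{D_n^2}{\hat S_n}-2c_0\,\mathbb E\frac{\hat\alpha_nD_n}{\hat S_n}+Cn^{-2/p}\,\mathbb E\xi_n^2.\tag{7}
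$$

The last terms are summable, by the truncation estimate from the Marcinkiewicz–Zygmund strong law:

$$
\sum_nn^{-2/p}\,\mathbb E[Z^2\mathbf 1\{Z\le n^{1/p}\}]=\mathbb E\Big[Z^2\sum_{n\ge Z^p}n^{-2/p}\Big]\le C_p\,\mathbb EZ^p.
$$

Summing (7) gives $\mathbb E\sum_n\hat\alpha_nD_n/\hat S_n<\infty$. Since $Z_n$ is independent of $\mathcal G_n$, also $\mathbb E\sum_n\hat\alpha_nZ_nD_n/\hat S_n<\infty$. The truncation estimate further shows that $\sum_n\hat\alpha_n^2Z_n^2/\hat S_n<\infty$ almost surely. Kronecker's lemma now yields (6).

*Step 3: from (6) to convergence.* Let $x^*$ minimize $L$, and define

$$
\zeta_s(x,y)=\Big[(A_s-A)x-(b_s-b);\ \ y^T\big((A_s-A)x^*-(b_s-b)\big)\Big].
$$

Inequality (3) holds pathwise. Sum it with $x=x^*$ and with $v$ chosen so that $v^T(A\bar x_t-b)=\|A\bar x_t-b\|$. Convexity of $h$ gives

$$
2S_t\big(L(\bar x_t)-L(x^*)\big)\le1+\|x^*\|^2+\sum_{s\le t}R_s+4\Big\|\sum_{s\le t}\alpha_s\zeta_s(x_s,y_s)\Big\|.\tag{8}
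$$

Fix an integer $J$ and put $\epsilon_J=\mathbb E[Z\mathbf 1\{Z>J\}]$. Call cycle $j$ *regular* if $Z_j\le J$ and $\hat u_j\le J$. We bound (8) on the event $J\ge U+1$. Below, $C$ does not depend on $J$.

Since $\|\zeta_s(x_s,y_s)\|\le Cm_su_s$, inequality (4) shows that any part of cycle $j$ contributes at most $C\hat\alpha_jZ_j(\hat u_j+\hat\alpha_jZ_j)$ to (8). Moreover, $\mathbf 1\{\hat u_j>J\}\le(\hat u_j-U)^+$. By (6) and Lemma 2, the irregular cycles among the first $n$ therefore contribute at most

$$
CU\sum_{j\le n}\hat\alpha_jZ_j\mathbf 1\{Z_j>J\}+o(\hat S_n)\le(CU\epsilon_J+o(1))\hat S_n.
$$

In a regular cycle, the $R_s$ sum to $O_J(\hat\alpha_j^2)$. By (2), its noise terms sum to

$$
\hat\alpha_j\Xi_j+O_J(\hat\alpha_j^2+\hat\alpha_j-\hat\alpha_{j+1}),\qquad \Xi_j=\sum_{T_j\le s<T_{j+1}}\zeta_s(x_{T_j},y_{T_j}).
$$

The $O_J$ terms total $o(\hat S_n)$.

Let $\Xi_j'=\Xi_j\mathbf 1\{j\text{ is regular}\}$. Because $\mathbb E[\Xi_j\mid\mathcal G_j]=0$ and $\|\Xi_j\|\le CZ_j\hat u_j$,

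$$
\|\mathbb E[\Xi_j'\mid\mathcal G_j]\|\le C\hat u_j\epsilon_J.
$$

By (6) and $Z_j\ge1$, these conditional means contribute at most $(CU\epsilon_J+o(1))\hat S_n$. The centered variables are bounded martingale differences, and $\hat\alpha_j/\hat S_j\le1/j$. Hence

$$
\sum_j\frac{\hat\alpha_j}{\hat S_j}\big(\Xi_j'-\mathbb E[\Xi_j'\mid\mathcal G_j]\big)
$$

converges almost surely, and Kronecker's lemma makes their contribution $o(\hat S_n)$.

If $t$ lies in cycle $n$, then $S_t\ge\hat S_n$. The initial segment and an unfinished regular cycle contribute a bounded amount. Therefore

$$
\limsup_t\big(L(\bar x_t)-L(x^*)\big)\le CU\epsilon_J.
$$

Almost surely this holds for every integer $J\ge U+1$, and $\epsilon_J\to0$. ∎

**Lemma 3.** Under Assumption 2, $\mathbb EZ^p<\infty$ whenever $p\ge1$ and $1/p>1-\beta$.

**Proof.** Choose $p'>p$ with $1/p'>1-\beta$. Given the current state and the past, the factor multiplying $e_{t-1}$ has $p'$-th moment at most $(\gamma\lambda)^{p'}\mu^{1-p'}<1$. Minkowski's inequality gives $\sup_t\|m_t\|_{L^{p'}}<\infty$.

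Start the process at a regeneration. The cycle length $\tau$ is a return time of a finite chain, so it has an exponential tail. By Hölder's inequality,

$$
\|Z\|_{L^p}\le\sum_t\|m_t\|_{L^{p'}}\Pr(\tau\ge t)^{1/p-1/p'}<\infty.\qquad∎
$$

## 6 Counterexamples

### 6.1 Divergence on a Ladder

When $\alpha_t\|x_t\|$ is large, the projection keeps the direction of the latest residual and discards its size. Frequent small samples then set the dual variable, while rare large samples move the weights. This imbalance is in the spirit of the counterexample to Adam of Reddi, Kale and Kumar [13]. Features that grow along transitions go back to Tsitsiklis and Van Roy [14].

The *ladder* has states $1,\dots,\ell$, with $\ell\ge3$. State $i<\ell$ moves to $i+1$. State $\ell$ moves to 1 or 2 with equal probability. The chain is irreducible and aperiodic, and state $\ell$ has stationary probability $\omega=1/(\ell-1/2)$. Set

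$$
\phi(i)=\sqrt M\,\epsilon^{\ell-i},\qquad r_t=(\phi_t-\gamma\phi_t')\theta^\circ.
$$

The value function is $\phi\theta^\circ$.

For $\lambda=0$, sample either along the chain or independently from its stationary distribution. For $\lambda>0$, give each state two actions with identical transitions, features and rewards, and take the target action with probability $\mu$.

**Proposition 2.** Suppose $\liminf\alpha_tS_t>0$. In each of these three settings, there are $\ell,\epsilon,M,\theta^\circ$ such that, with probability at least $0.99$, we have $\liminf\|x_t\|/S_t>0$ and the run diverges.

**Proof.** The constants $C$ and $O(\cdot)$ in this proof depend only on $\gamma,\lambda,\eta$. Let $z_t=x_t-[0;\theta^\circ]$, so that $A_tx_t-b_t=A_tz_t$. A tilde denotes a quantity computed with $M=1$, so $A_t=M\tilde A_t$. Define

$$
P=\begin{bmatrix}\eta&\eta\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}0&-\eta\\1-\lambda&-1\end{bmatrix}.
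$$

The matrix $Q$ is invertible. With $c=\frac14(1-\lambda)\min(1,\eta^2)$, every unit vector $v$ satisfies

$$
-v^TQP^Tv=\eta^2v_1^2+(1+\lambda)\eta v_1v_2+v_2^2\ge2c.\tag{9}
$$

*Step 1: the dual direction.* Let $N_t=\|Qz_t\|$ and, when $N_t>0$, let $v_t=Qz_t/N_t$. If $s_t<\ell$, then $\tilde e_t\ge\tilde\phi_t=\epsilon\tilde\phi_t'$, and so

$$
\tilde A_t=\gamma\tilde\phi_t'\tilde e_t\,(Q+O(\epsilon)),\qquad \tilde\phi_t'\tilde e_t\ge\epsilon^{2\ell}.
$$

Suppose in addition that

$$
M\alpha_tN_t\ge\epsilon^{-2\ell-1}.\tag{10}
$$

Then the vector being projected is $y_t+\Lambda(v_t+O(\epsilon))$ for some $\Lambda\ge\gamma/\epsilon$. For small $\epsilon$, it follows that $y_{t+1}=v_t+O(\epsilon)$.

*Step 2: the large samples.* Put $W_t=\tilde A_t-\mathbf 1\{s_t=\ell\}P$. Its entries show that

$$
\|W_t\|\le C\big(\epsilon\tilde e_t+\mathbf 1\{s_t=\ell-1\}\tilde e_t+\mathbf 1\{s_t=\ell\}(\tilde e_t-1)\big).
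$$

Given the states, the mean of $\tilde e_t$ is $\sum_{0\le k<t}(\gamma\lambda)^k\tilde\phi_{t-k}\le1/(1-\gamma\lambda)$. When $s_t\ge\ell-1$, any earlier visit to $\ell$ was at least $\ell-2$ steps ago, and all other normalized features are at most $\epsilon$. The long-run average of $\|W_t\|$ is almost surely constant. By Fatou's lemma, it is at most $C(\epsilon+\omega(\gamma\lambda)^{\ell-2})$.

*Step 3: growth of $N_t$.* Let $G_t=\mathbf 1\{s_{t-1}<\ell,\ s_t=\ell\}$, with $G_1=0$. Put

$$
F_t=\mathbf 1\{s_t=\ell\}-G_t,\qquad d_t=\|Q\|\big(\|W_t\|+\bar\rho/M+\|P\|F_t\big).
$$

The primal update gives

$$
\big\|Q(z_{t+1}-z_t)+M\alpha_tG_tQP^Ty_t\big\|\le M\alpha_td_t.
$$

If $G_t=0$, then $N_{t+1}\ge N_t-M\alpha_td_t$.

Suppose instead that $G_t=1$ and that (10) holds at time $t-1$. Then $G_{t-1}=0$, so $v_{t-1}^TQz_t\ge N_t-2M\alpha_{t-1}d_{t-1}$. For small $\epsilon$, Step 1 and (9) give

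$$
N_{t+1}\ge v_{t-1}^TQz_{t+1}\ge N_t-2M\alpha_{t-1}d_{t-1}+M\alpha_t(c-d_t).
$$

As long as (10) has held up to time $t$, summation yields

$$
N_{t+1}\ge N_1+M\sum_{s\le t}\alpha_s(cG_s-3d_s).\tag{11}
$$

*Step 4: choice of parameters.* The long-run averages of $(G_t,F_t)$ are $(\omega,0)$ along the chain, and $(\omega(1-\omega),\omega^2)$ for independent samples. So the average of $cG_t-3d_t$ is at least

$$
\omega\big(c-C\omega-C(\gamma\lambda)^{\ell-2}\big)-C\epsilon-C\bar\rho/M.
$$

Choose $\ell$ large, then $\epsilon$ small, then $M$ large, so that this is at least $2\kappa$, where $\kappa=c\omega/4$. Since $\inf_t\alpha_tS_t>0$, we may also require

$$
M^2\kappa\inf_t\alpha_tS_t\ge\epsilon^{-2\ell-1}.
$$

There is a constant $H\ge0$ such that, with probability at least $0.99$,

$$
\sum_{s\le t}(cG_s-3d_s)\ge\kappa t-H\qquad\text{for all }t.
$$

This event does not depend on $\theta^\circ$. Choose $\theta^\circ$ so large that $N_1\ge M(H+\kappa)\alpha_1$.

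On this event, $N_t\ge M\kappa S_t$ for every $t$, by induction. The bound holds for $t=1$. If it holds up to time $t$, so does (10). Then (11) and Lemma 2 give $N_{t+1}\ge M\kappa(S_t+\alpha_1)\ge M\kappa S_{t+1}$.

*Step 5: the average.* We now have $\|x_t\|\ge\kappa'S_t$ for some $\kappa'>0$ and all large $t$. By Lemma 2, $\sum_{s\le t}\alpha_sm_s\sim\bar mS_t$ for a constant $\bar m$. Put $\delta=\kappa'/(4\bar m)$, and let $t'$ be the first time with $S_{t'}\ge(1+\delta)S_t$.

For large $t$, (2) shows that the weights move by at most $\kappa'S_t/2$ between $t$ and $t'$. Hence

$$
\|S_{t'}\bar x_{t'}-S_t\bar x_t\|\ge\delta\kappa'S_t^2/2.
$$

Since $S_{t'}\sim(1+\delta)S_t$, the averages are unbounded. ∎

For $\lambda=0$, ordinary TD converges on the ladder under every schedule with $\alpha_t\to0$. Each step multiplies its error by $1-\alpha_t\phi_t(\phi_t-\gamma\phi_t')$, and $\phi_t(\phi_t-\gamma\phi_t')$ has a positive long-run average.

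### 6.2 Divergence with Eligibility Traces

A jump of height $X$ takes a total stepsize of order $X$ to undo. It therefore adds an amount of order $X^2$ to $S_t\bar x_t$. The same squaring governs the area under the workload of a heavy-tailed queue [15].

Take one state, two actions and the feature $\phi\equiv1$. The target action is chosen with probability $\mu<\gamma\lambda$, and the rewards are independent fair signs. Then $b=0$, so the algorithm starts at the unique minimizer.

**Proposition 3.** Let $\lambda\in(0,1)$. If $\limsup\alpha_tt^{1-2\beta}>0$, then RO-GQ($\lambda$) diverges almost surely on this problem.

**Proof.** Here $0<\beta<1$. There is an $\epsilon>0$ such that

$$
\alpha_TT^{1-\beta}\ge\epsilon\sqrt{S_T}\qquad\text{for infinitely many }T.\tag{12}
$$

Otherwise $\sqrt{S_t}-\sqrt{S_{t-1}}\le\alpha_t/\sqrt{S_t}=o(t^{\beta-1})$. This would give $\sqrt{S_t}=o(t^\beta)$ and then $\alpha_t=o(t^{2\beta-1})$, contrary to the hypothesis.

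A non-target action sets the trace to 1. A target action multiplies it by at least $\gamma\lambda/\mu=\mu^{\beta-1}$. Also,

$$
A_t=\begin{bmatrix}\eta&0\\0&0\end{bmatrix}+e_t\begin{bmatrix}0&\eta(1-\gamma)\\ \gamma(1-\lambda)&1-\gamma\end{bmatrix}.
$$

The second matrix is invertible. So for some $\sigma>0$, we have $\|A_t^Ty\|-\bar\rho\ge\sigma e_t$ whenever $\|y\|=1$ and $e_t$ is large.

Fix a large $K$, and choose $J\ge1$ with $\sigma\epsilon J^{1-\beta}\ge2K$. Condition on the history up to any time $t_0\ge1$, and take a large $T$ satisfying (12). Put $X=K\sqrt{S_T}$, and let $k$ be the least integer with $\mu^{-k}\ge JT$.

*Step 1: a large jump.* Split the time after $t_0$ into *attempts*, each ending at the next non-target action. An attempt *succeeds* if the following three events occur.

1. It begins with $k$ target actions. Call the time of the last of these $t$.
2. The reward $r_t$ is a sign that maximizes $\|A_tx_t-b_t\|$.
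3. The attempt ends at time $t+1$ if $\|x_{t+1}\|\ge X$, and at time $t+2$ otherwise.

Given its past, each attempt succeeds with probability at least

$$
\mu^{k+1}(1-\mu)/2\ge\mu^2(1-\mu)/(2JT).
$$

The attempt lengths are i.i.d. with mean $1/(1-\mu)$. So the first $\lfloor(1-\mu)T/2\rfloor$ attempts finish by time $T$ with probability tending to one.

Let $\tau$ be the end of the first successful attempt. For large $T$, the conditional probability that $\tau\le T$ is at least some $\delta>0$ that depends only on $J$ and $\mu$.

On this event, $e_\tau=1$ and $\|x_\tau\|\ge X$. To see the second claim, note that $e_t\ge(JT)^{1-\beta}$, so $\sigma\alpha_Te_t\ge2X$. The two possible residuals at time $t$ differ by $2e_t[\eta;1]$, so the larger has norm at least $e_t$. For large $T$, this forces $\|y_{t+1}\|=1$. If $\|x_{t+1}\|<X$, the next action is a target action, and

$$
\|x_{t+2}\|\ge\sigma\alpha_Te_{t+1}-X\ge X.
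$$

*Step 2: a slow return.* Let $\tau'$ be the first time with $\sum_{s=\tau}^{\tau'}\alpha_s\ge\sqrt{S_T}$. For large $T$, this sum is at most $2\sqrt{S_T}$, and $S_{\tau'}\le2S_T$.

Given the history at time $\tau$, every later trace has mean at most $1/(1-\gamma\lambda)$. Hence the conditional means of the $m_s$, for $s\ge\tau$, are bounded by a constant $C_0$ independent of $K$ and $T$.

Take $K\ge8C_0$. By (2) and Markov's inequality, with conditional probability at least $1/2$ the weights move by at most $X/2$ between $\tau$ and $\tau'$. In that case,

$$
\|S_{\tau'}\bar x_{\tau'}-S_{\tau-1}\bar x_{\tau-1}\|\ge\sqrt{S_T}\,X/2=KS_T/2,
$$

so one of the two averages has norm at least $K/8$.

Thus the event $\{\sup_t\|\bar x_t\|\ge K/8\}$ has conditional probability at least $\delta/2$ at every time $t_0$. By Lévy's zero-one law, it has probability one. Since $K$ can be arbitrarily large, the run diverges almost surely. ∎

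### 6.3 Slow Convergence without Noise

Take one state, one action, $\phi=1$ and a constant reward $r>0$. Start the trace at its stationary value $e=1/(1-\gamma\lambda)$. Then $(A_t,b_t)\equiv(A,b)$, and $\det A=\eta(1-\gamma)^2e^2\ne0$.

**Proposition 4.** Suppose $\sum\alpha_t^2<\infty$. If $r$ and the penalties are sufficiently small, then $\limsup_tS_t\big(L(\bar x_t)-\min L\big)>0$.

**Proof.** Let $x^\circ=A^{-1}b\ne0$. If $\bar\rho\le\sigma_{\min}(A)/2$, then $L(x)-L(x^\circ)\ge\frac12\|Ax-b\|$ for all $x$.

Choose $y^\circ$ with $-A^Ty^\circ\in\partial h(x^\circ)$. Then $\|y^\circ\|\le\bar\rho/\sigma_{\min}(A)$, and $(x^\circ,y^\circ)$ is a fixed point of (1). The linear part of each step multiplies the squared distance to this point by at most $1+\alpha_t^2\|A\|^2$, because the cross terms cancel. The proximal map and the projection are nonexpansive.

The product of these factors is finite. So for small $r$ and $\bar\rho$, the dual step never leaves the unit ball, and $y_{t+1}=S_t(A\bar x_t-b)$.

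It remains to show that $y_t\not\to0$. If $y_t\to0$, this identity gives $\bar x_t\to x^\circ$. But then $\|A^Ty_t\|_\infty\le\rho/2$ for all large $t$. From that time on, soft thresholding shrinks each coordinate of $x_t$ by at least $\alpha_t\rho/2$ per step until it reaches zero, where it stays. Hence $\bar x_t\to0$, a contradiction. ∎

### 6.4 Proofs of the Theorems

*Theorem 1.* Combine Proposition 1(a) with Proposition 2.

*Theorem 2.* Suppose $q>\max\{1/2,1-2\beta\}$, and put $p=2/(1+q)$. Then $1/p>1-\beta$, $\alpha_tS_t\to0$, and $\alpha_t^2t^{2/p}=c^2t^{1-q}=O(S_t)$. Lemma 3 and Proposition 1(b) give convergence. If $q\le1/2$, Proposition 2 applies. If $q\le1-2\beta$, Proposition 3 applies.

*Theorem 3.* Suppose $\alpha_t=o(t^{-q})$ for every $q<1$. Then the stepsize conditions of Proposition 1(b) hold for every $p\in(1,2)$. For any coverage, Lemma 3 supplies such a $p$ with $\mathbb EZ^p<\infty$.

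Conversely, suppose $\limsup\alpha_tt^q>0$ for some $q\in(0,1)$. Choose $\mu$ so that $1-2\beta=q$, and apply Proposition 3.

Finally, the admissible schedules are square summable and satisfy $S_t=o(t^\delta)$ for every $\delta>0$. Proposition 4 gives the last claim.

*Theorem 4.* For sufficiency, apply Proposition 1(b) with the exponent $2/(1+q)\le p$. If $q\le1/2$, use the ladder with independent samples. If $1/2<q<2/p-1$, use Proposition 3 with $\beta=(1-q)/2$. That example has $\mathbb EZ^p<\infty$ by Lemma 3. ∎

## 7 Conclusions

Two mechanisms limit the stepsizes of RO-TD and RO-GQ($\lambda$). The dual projection can reverse the drift of the weights, which produces the condition on $\alpha_tS_t$. Long traces can cause excursions that survive averaging, which produces the exponent $1-2\beta$. For the problem classes and schedules in Theorems 1–4, these are the only obstructions to convergence.

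The results concern the iteration and averaging rule printed in [1], with no projection of the weights. We have not treated zero penalties, non-monotone schedules, stochastic target policies or non-Euclidean residuals. It would also be interesting to find the corresponding thresholds for the Mirror-Prox extension suggested in [1].
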